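# Repairing a Solution in the Inverse {0,1}-Knapsack Problem: Tolerance versus Number of Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse {0,1}-knapsack problem under the Chebyshev norm decides whether a given solution becomes optimal after each profit is adjusted by at most $k$. When it does not, we ask for a solution that passes this test and differs from the given one in as few items as possible. Let the tolerance be relaxed to $\lceil\alpha k\rceil$ and the number of changes by a factor $\beta$, for fixed rationals $\alpha,\beta\geqslant1$. If $(\alpha-1)(\beta-1)\geqslant2$, one call to a knapsack solver suffices. If $(\alpha-1)(\beta-1)<2$, the problem is $\Sigma_2^p$-hard, and under the randomized Exponential Time Hypothesis it has no pseudo-polynomial time algorithm. Nevertheless, $\alpha=\beta=1+\varepsilon$ is achievable for every fixed $\varepsilon>0$, in time quasi-polynomial in the number of items and the capacity.

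## 1 Introduction

Inverse optimization measures how much an objective function must be adjusted before a prescribed solution becomes optimal. Roland, Figueira and De Smet (2011) studied this question for the {0,1}-knapsack problem. Under the $L_\infty$ norm, they proved that the decision problem is **co-NP**-complete and solved it in pseudo-polynomial time. Later work covers mixed integer programs (Bulut and Ralphs, 2021) and general combinatorial problems given by an oracle (Bérczi et al., 2023). In these models the prescribed solution is fixed.

The example that motivates Roland et al. suggests letting it move. A decision maker holds a portfolio $x^0$ of projects whose current profits are known up to an error $k$. She may keep $x^0$ if it is optimal for some profit vector within this tolerance. Suppose that the inverse problem rejects it. Starting and stopping projects is costly, so she would like to know *the fewest changes after which her portfolio passes the test*. We call this the repair problem.

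Three related models have been studied.

- Aswani et al. (2018) minimize the distance from noisy observations to the optimal solutions of a parametric convex program, and prove **NP**-hardness. The repair problem is a discrete counterpart with one observation.
- In a partial inverse problem, some items are required, some are forbidden, and the others are free. Grüne et al. (2026), extending work of Johannes and Orlin, prove $\Sigma_2^p$-completeness of such problems with bounded adjustments for a large class that includes the knapsack problem. That result concerns exact feasibility.
- Budgeted reoptimization (Kulik et al., 2015) limits the number of changes and maximizes the nominal profit, with no inverse test.

We know of no earlier approximation guarantee for the repair problem.

This paper determines the trade-off between a factor $\alpha$ on the tolerance, rounded up to an integer, and a factor $\beta$ on the number of changes. One knapsack computation achieves every pair on the curve
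$$(\alpha-1)(\beta-1)=2$$
(Theorem 3.3). For instance, doubling the tolerance costs at most three times the minimum number of changes.

The curve is optimal in two senses. No fixed pair below it can be achieved in polynomial time with a knapsack oracle, unless the polynomial hierarchy collapses (Theorem 4.3). No such pair can be achieved in pseudo-polynomial time either, under the randomized Exponential Time Hypothesis (Theorem 4.5). In contrast, the pair $(1+\varepsilon,1+\varepsilon)$ can be achieved with $(W+2)^{O(\varepsilon^{-8}\log^6n)}$ arithmetic operations, for $n$ items and capacity $W$ (Theorem 5.4). The reason is that, up to a small error, the exponentially many portfolios give rise to only quasi-polynomially many dynamic programming tables.

Section 2 fixes the notation. Section 3 defines the problem and gives the one-call algorithm. Section 4 contains the lower bounds and Section 5 the approximation scheme. Section 6 lists some open questions.

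## 2 Concepts, Definitions and Notation

Let $J=\{1,\dots,n\}$, with $n\geqslant2$, be a set of items with profits $c\in\mathbb N_0^n$ and weights $w\in\mathbb N_0^n$. For a capacity $W\in\mathbb N_0$, let $X=\{x\in\{0,1\}^n:w^Tx\leqslant W\}$. The knapsack instance $(X,c)$ asks to maximize $c^Tx$ over $X$. We identify binary vectors with sets, write $c(A)=\sum_{j\in A}c_j$, and denote the $L_1$ norm by $|\cdot|$. Thus $|x-y|$ counts the items in which $x$ and $y$ differ.

**Definition 2.1** (Acceptable solution). *Let $k\in\mathbb N_0$. A solution $x\in X$ is $k$-acceptable if it is optimal for $(X,d)$ for some $d\in\mathbb N_0^n$ with $\|d-c\|_\infty\leqslant k$.*

The following vector, and the substance of the next two lemmas, come from Section 3 of Roland et al. (2011).

**Definition 2.2** (Vector $d^k(u)$). *For $u\in\{0,1\}^n$, put $d_j^k(u)=c_j+k$ if $u_j=1$, and $d_j^k(u)=\max\{0,c_j-k\}$ otherwise.*

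**Lemma 2.3.** *Take an optimal solution of $(X,d^k(u))$ and delete its items with $u_j=0$ and $c_j<k$. The result maximizes $c^Tz-k|z-u|$ over $z\in X$. The maximum equals the optimal value of $(X,d^k(u))$ minus $k|u|$.*

*Proof.* Every $z\in X$ satisfies $d^k(u)^Tz\geqslant c^Tz-k|z-u|+k|u|$, with equality if $z$ contains none of the items described. Deleting these items preserves both feasibility and the value $d^k(u)^Tz$. □

Define the *excess* of $x\in X$ by
$$e_k(x)=\max_{z\in X}\{c^Tz-k|z-x|\}-c^Tx\ \geqslant0 .$$

**Lemma 2.4.** *A solution $x\in X$ is $k$-acceptable if and only if $e_k(x)=0$, that is, $c^Tz-c^Tx\leqslant k|z-x|$ for all $z\in X$.*

*Proof.* If $x$ is optimal for $d$ and $\|d-c\|_\infty\leqslant k$, then $c^T(z-x)\leqslant(c-d)^T(z-x)\leqslant k|z-x|$. Conversely, if $e_k(x)=0$, Lemma 2.3 shows that $(X,d^k(x))$ has optimal value $c^Tx+k|x|=d^k(x)^Tx$. □

## 3 The Repair Problem under $L_\infty$

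This section states the problem and shows what a single knapsack computation achieves.

### 3.1 Problem Definition

Given $(X,c)$, a solution $x^0\in X$ and $k\in\mathbb N_0$, the repair problem is
$$R_k=\min\{|x-x^0| : x\in X\text{ is }k\text{-acceptable}\}.\tag{RKP}$$
It is always feasible, since every optimal solution of $(X,c)$ is $k$-acceptable. The inverse decision problem of Roland et al. asks whether $R_k=0$.

**Definition 3.1** ($(\alpha,\beta)$-repair). *For rationals $\alpha,\beta\geqslant1$, an $(\alpha,\beta)$-repair is an $\lceil\alpha k\rceil$-acceptable solution $x$ with $|x-x^0|\leqslant\beta R_k$.*

### 3.2 Some Theoretical Results

We charge a price for each change, as in the Lagrangian relaxation of Kulik et al. (2015). Parts (a) and (c) below are the finite form of Ekeland's (1974) variational principle.

**Lemma 3.2.** *Let $K>k\geqslant0$ be integers, let $u\in X$, and let $x$ maximize $c^Tz-K|z-u|$ over $X$. Then:*

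*(a) $x$ is $K$-acceptable;*

*(b) $(K-k)|x-u|\leqslant(K+k)|y-u|$ for every $k$-acceptable $y$;*

*(c) $(K-k)|x-u|\leqslant e_k(u)$.*

*Proof.* For $z\in X$ we have $c^Tz-c^Tx\leqslant K(|z-u|-|x-u|)\leqslant K|z-x|$, which gives (a). Part (b) follows from
$$K(|x-u|-|y-u|)\leqslant c^Tx-c^Ty\leqslant k|x-y|\leqslant k(|x-u|+|y-u|).$$
Part (c) follows from $K|x-u|\leqslant c^Tx-c^Tu\leqslant e_k(u)+k|x-u|$. □

### 3.3 A Pseudo-polynomial Time Algorithm

**Algorithm 1** Repair with one call to a knapsack solver.

1. If $k=0$, return a maximizer of $(n+1)c^Tz-|z-x^0|$ over $X$.
2. Otherwise, set $K\leftarrow\lceil\alpha k\rceil$ and return a maximizer of $c^Tz-K|z-x^0|$ over $X$.

**Theorem 3.3.** *If $(\alpha-1)(\beta-1)\geqslant2$, Algorithm 1 computes an $(\alpha,\beta)$-repair. It needs one knapsack computation, and hence $O(n(W+1))$ arithmetic operations.*

*Proof.* By Lemma 2.3, one knapsack computation finds either maximizer. For $k=0$, the output is an optimal solution of $(X,c)$ nearest to $x^0$, which solves RKP exactly. For $k\geqslant1$, apply Lemma 3.2(a) and (b) with $u=x^0$, and note that
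$$\frac{K+k}{K-k}\leqslant\frac{\alpha+1}{\alpha-1}\leqslant\beta.\qquad\square$$

## 4 Lower Bounds on the Trade-off

This section shows that neither more calls to the solver nor pseudo-polynomial time improves on Algorithm 1, under the assumptions stated in the introduction.

### 4.1 An Intermediate Problem

Fix a rational $\varepsilon\in(0,1)$.

**The Overlap Problem (OP-$\varepsilon$)**

INSTANCE: A finite set $U$, positive integers $v_u$ for $u\in U$, an integer $r\geqslant1/\varepsilon$, and two lists $T_1,T_2\subseteq\mathbb N_0$. A set $Y\subseteq U$ is a *candidate* if $v(Y)\in T_1$. A set $Z\subseteq U$ is a *rival* if $v(Z)\in T_2$. It is promised that candidates exist, that each has exactly $r$ elements, and that each rival has at least $(1-\varepsilon)r$ elements.

QUESTION: Given that one of the following holds, which one?

- (Yes) Some candidate $Y$ satisfies $|Y\triangle Z|\geqslant(2-\varepsilon)r$ for every rival $Z$.
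- (No) Every candidate $Y$ has a rival $Z$ with $|Y\triangle Z|\leqslant\varepsilon r$.

**Lemma 4.1.** *Let $(\alpha-1)(\beta-1)<2$. For some $\varepsilon>0$, OP-$\varepsilon$ reduces in polynomial time to computing one $(\alpha,\beta)$-repair. In the resulting instance, $k$ depends only on $\alpha$ and $\beta$, and all numbers are polynomially bounded in $v(U)+|T_1|+|T_2|$.*

*Proof.* Choose positive integers $k,K$ with $K/k>\alpha$, and a rational $\pi$, such that
$$\beta-1<\pi<\frac{2k}{K-k}.$$
Put $p=\lceil\pi r\rceil$. If $\varepsilon$ is small enough, every $r\geqslant1/\varepsilon$ satisfies
$$k\big(p+(2-\varepsilon)r\big)>K(p+\varepsilon r+2),\qquad p+(1-\varepsilon)r>\beta(r+2).\tag{1}$$
Indeed, after division by $r$, these differ by $O(\varepsilon)$ from the strict inequalities $k(\pi+2)>K\pi$ and $\pi+1>\beta$.

Let $V=v(U)+1$ and $W=2(p+1)V$. Discard the list entries that are at least $V$. Create the following items:

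- one item of weight $v_u$ for each $u\in U$;
- $p$ padding items of weight $V$;
- a selector of weight $W-t$ for each $t\in T_1$;
- a selector of weight $W-t-pV$ for each $t\in T_2$;
- one item of weight $W$, which alone forms $x^0$.

The items of the first two kinds weigh less than $W/2$ in total. Each other item weighs more than $W/2$. Hence the solutions of weight exactly $W$ are:

- the solution $x^0$;
- for each candidate $Y$, the set $\hat Y$ consisting of $Y$ and its selector;
- for each rival $Z$, the set $\check Z$ consisting of $Z$, its selector and all the padding.

The distances between them are
$$|\hat Y-x^0|=r+2,\qquad|\check Z-x^0|=p+|Z|+2,\qquad|\hat Y-\check Z|=p+|Y\triangle Z|+2 .$$

With $n$ the number of items, put
$$G_1=K(r+2)+1,\qquad G_2=G_1+k\big(p+\lceil(2-\varepsilon)r\rceil\big),\qquad M=G_2+Kn+1 .$$
Item $j$ has profit $Mw_j$, increased by $G_i$ if it is a selector for $T_i$. The solutions $x^0$, $\hat Y$ and $\check Z$ then have profits $MW$, $MW+G_1$ and $MW+G_2$. A solution of weight below $W$ has profit below $MW-Kn$, so comparison with $x^0$ shows that it is not $K$-acceptable. Comparison with any $\hat Y$ shows that $x^0$ is not $K$-acceptable either.

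In a Yes instance, let $Y$ be the promised candidate. Only the solutions $\check Z$ are more profitable than $\hat Y$, and their advantage is $G_2-G_1\leqslant k|\hat Y-\check Z|$. Thus $\hat Y$ is $k$-acceptable and $R_k\leqslant r+2$.

In a No instance, the first inequality of (1) shows that no $\hat Y$ is $K$-acceptable. Every $K$-acceptable solution is therefore some $\check Z$, and the second inequality gives $R_K>\beta(r+2)$.

Since $\lceil\alpha k\rceil\leqslant K$, an $(\alpha,\beta)$-repair lies within distance $\beta(r+2)$ of $x^0$ exactly in the Yes case. □

The same construction shows the effect of leaving the tolerance unrelaxed.

**Theorem 4.2.** *For every fixed $\beta\geqslant1$, computing a $(1,\beta)$-repair is strongly **NP**-hard, even with $k=1$.*

*Proof.* Consider a graph on $U=\{1,\dots,m\}$ and ask for an independent set of size $r\leqslant m$. Let $B=m^3+1$ and $v_u=B^2+uB+u^2$. The sum $v(Y)$ determines $|Y|$, and it determines $Y$ when $|Y|=2$. Let $T_1$ contain the integers in $[rB^2,(r+1)B^2)$, and let $T_2$ contain the sums of the edges. The candidates are then the $r$-sets and the rivals are the edges.

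Build the instance above with $K=k=1$, $p=\lceil\beta(r+2)\rceil$ and $G_2=G_1+p+r+2$. Since $|\hat Y-\check Z|=p+r+4-2|Y\cap Z|$, the solution $\hat Y$ is $1$-acceptable exactly when $Y$ is independent. Every other $1$-acceptable solution is at distance $p+4>\beta(r+2)$ from $x^0$. All numbers are polynomial in $m$. □

### 4.2 Algorithms with a Knapsack Oracle

We create the gap by encoding the existential variables redundantly. A similar device, based on dispersers, appears in Umans (1999).

**Theorem 4.3.** *For fixed $\alpha,\beta\geqslant1$ with $(\alpha-1)(\beta-1)<2$, computing an $(\alpha,\beta)$-repair is $\Sigma_2^p$-hard. It cannot be done in polynomial time with a knapsack oracle unless $\Sigma_2^p=\mathbf P^{\mathbf{NP}}$.*

*Proof.* By Lemma 4.1, it suffices to prove that OP-$\varepsilon$ is $\Sigma_2^p$-hard for every fixed $\varepsilon$. Given a Boolean formula $\varphi$, it is $\Sigma_2^p$-complete to decide whether some $y\in\{0,1\}^m$ has $\varphi(y,z)=0$ for all $z$ (Stockmeyer, 1976).

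Let $q$ be the least prime with $q\geqslant4m/\varepsilon$, and let $P_y(t)=\sum_iy_it^{i-1}$ over $\mathbb F_q$. Build a circuit of NAND gates with inputs $y,z$ that computes $\varphi(y,z)$ and the $q^2$ bits $b_{t,\sigma}$ indicating whether $P_y(t)=\sigma$. Describe it by linear equations in binary variables, as follows.

Each wire has a variable. A gate with inputs $g_1,g_2$ and output $g_3$ has a slack variable $s$ and the equation $g_1+g_2+2g_3+s=3$. Let $A$ be the number of variables so far. Give each of them a complementary variable, and require that the two sum to one. Finally, add $\Lambda=\lceil4A/\varepsilon\rceil$ copies of each $b_{t,\sigma}$, each required to equal the original.

Let $U$ be the set of all variables. The solutions of the system correspond bijectively to the pairs $(y,z)$. Each has exactly $r=A+q\Lambda$ ones, and $A\leqslant\varepsilon r/4$.

Append the equation that the output wire of $\varphi$ equals $o\in\{0,1\}$. As the last equation, append that all variables sum to $r$. Multiply the $i$-th equation by $B^{i-1}$, where $B=|U|+4$, and add. On binary vectors the two sides of each equation differ by less than $B$, so the sum is equivalent to the system. It has the form $v(Y)=t_o$, and the last equation makes every $v_u$ positive. Put $T_1=\{t_0,t_1\}$ and $T_2=\{t_1\}$. The candidates encode all pairs $(y,z)$, and the rivals encode those with $\varphi(y,z)=1$.

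Suppose that $\varphi(y,\cdot)$ vanishes identically, and let $Y$ encode some pair $(y,z)$. Every rival $Z$ encodes some $y'\neq y$, and $P_y$ and $P_{y'}$ agree at fewer than $m$ points. Hence $|Y\cap Z|\leqslant A+m\Lambda\leqslant\varepsilon r/2$, which gives a Yes instance.

Otherwise, every candidate $Y$ has a rival $Z$ with the same $y$. Then $|Y\triangle Z|\leqslant2A\leqslant\varepsilon r$, which gives a No instance. □

In particular, deciding whether $R_k$ is at most a given integer is $\Sigma_2^p$-complete. Membership follows from Lemma 2.4.

### 4.3 Pseudo-polynomial Time Algorithms

The numbers in the last proof are exponential, so a different construction is needed here. The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{\delta s})$. By the sparsification lemma, $s$ may count both variables and clauses (Impagliazzo et al., 2001).

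Guruswami et al. (2024, Theorems 1.8 and 4.2) give, for a parameter $b$ much smaller than $s$, a constant-query PCP verifier for 3-SAT with perfect completeness and soundness $1/2$. It uses $(1+o(1))\log_2b$ random bits and an alphabet of size $2^{s/b^{1-o(1)}}$. Its running time is polynomial in $s$ and the alphabet size. A constant number of independent repetitions gives the form that we need.

**Theorem 4.4** (Guruswami et al., 2024). *For every $\gamma>0$ there is an integer $a$ with the following property. For every sufficiently large fixed $b$, a 3-SAT formula of sufficiently large size $s$ can be transformed in time $2^{O(s/\sqrt b)}$ into a constraint satisfaction problem over an alphabet $\Sigma$ with $|\Sigma|\leqslant2^{s/\sqrt b}$. This problem has at most $\kappa=b^a$ variables and at most $\kappa$ constraints, each on at most $a$ variables. It is satisfiable if the formula is. Otherwise, no assignment satisfies more than a fraction $\gamma$ of its constraints.*

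We distribute the constraints among players and compare their answers by hashing, in the spirit of Karthik et al. (2019). The difficulty is that a sum of small weights cannot record the answers of all the players. We therefore let the players share their digits. A rival exposes an inconsistent candidate by omitting a few players, so that many of these digits become zero.

**Theorem 4.5.** *Assume the randomized ETH. For fixed $\alpha,\beta\geqslant1$ with $(\alpha-1)(\beta-1)<2$, no algorithm computes an $(\alpha,\beta)$-repair in time polynomial in $n$, $W$, $k$ and $\max_jc_j$.*

*Proof.* Take $\varepsilon$ from Lemma 4.1, and let $\theta\leqslant\varepsilon/4$ be a power of $1/2$. Apply Theorem 4.4 with $\gamma=\theta/4$. We may assume that each single constraint can be satisfied. Put
$$\phi=\frac{\theta}{8(a\kappa)^2},\qquad Q=2^{\lceil3/\phi\rceil},\qquad[Q]=\{1,\dots,Q\}.$$
Let $\Lambda$ be the least multiple of $1/\theta$ with $\theta^2\Lambda\geqslant4\kappa\ln Q$.

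*Construction.* Create $\Lambda$ players for each constraint, and let $r=O(\kappa^4)$ be the total number of players. The set $U$ consists of the pairs $(i,\sigma)$, where $i$ is a player and $\sigma$ is a satisfying assignment of the variables in its constraint. Create
$$N=\big\lceil32\,\theta^{-2}(a\ln|\Sigma|+2^r)\big\rceil$$
*columns*. For each column $h$, independently:

- choose a uniformly random map $f_h:\Sigma\to[Q]$;
- for each player $i$ and each assignment $\zeta$ of its variables with values in $[Q]$, *mark* the pair $(i,\zeta)$ independently with probability $\theta$.

An element $(i,\sigma)$ is marked in column $h$ if $(i,f_h\circ\sigma)$ is. For an assignment $z$ of all the variables with values in $[Q]$, let $z_i$ be its restriction to the variables of player $i$. Column $h$ *blocks* a set $L$ of $\theta r$ players if, for every such $z$, some $i\in L$ has $(i,z_i)$ marked in $h$.

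The number $v_{(i,\sigma)}$ has $1+r+N$ digits in base $r+1$. Its leading digit is 1. It has one digit per player, equal to 1 for player $i$ and 0 for the others. It has one digit per column, equal to 1 if the element is marked there and 0 otherwise. Adding at most $r$ such numbers causes no carry, while adding more gives at least $(r+1)^{1+r+N}$. Among the integers below this bound:

- $T_1$ contains those with leading digit $r$ and all player digits equal to 1;
- $T_2$ contains those with leading digit at least $(1-2\theta)r$ for which every set of $\theta r$ players is blocked by some column with digit 0.

The candidates are thus the sets with one element per player, and each rival has at least $(1-2\theta)r$ elements.

*Satisfiable case.* Let $Y$ be the candidate given by a satisfying assignment $\sigma^*$. Suppose that a rival $Z$ shares $\theta r$ elements with $Y$, and let $L$ be their players. Some column $h$ blocks $L$ and has no marked element of $Z$. Taking $z=f_h\circ\sigma^*$ gives a contradiction. Hence $|Y\cap Z|<\theta r$ and $|Y\triangle Z|\geqslant(2-4\theta)r$. We always obtain a Yes instance.

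*Unsatisfiable case: the maps.* Two distinct symbols have the same image in at least $\phi N$ columns with probability at most $2^NQ^{-\phi N}\leqslant4^{-N}$. Since $|\Sigma|^24^{-N}\leqslant1/6$, with probability at least $5/6$ this happens for no pair. Fix such maps.

Let $Y=\{(i,\sigma_i)\}$ be any candidate. Say that $z$ *matches* player $i$ in column $h$ if $z_i=f_h\circ\sigma_i$. Call $h$ *bad* if some $z$ matches more than $\theta r/2$ players in it. We claim that at most $N/2$ columns are bad.

Pick one player of each constraint uniformly at random. Their assignments use at most $a\kappa$ symbols. Therefore $f_h$ fails to be injective on these symbols for at most $(a\kappa)^2\phi N=\theta N/8$ columns.

Now let $h$ be bad, with witness $z$. The fraction of picked players matched by $z$ has mean above $\theta/2$, so it exceeds $\theta/4$ with probability at least $\theta/4$. In that event $f_h$ is not injective on the symbols used. Otherwise the matched assignments would agree on their common variables, and together they would satisfy more than a fraction $\gamma$ of the constraints. Taking expectations, the number of bad columns is at most $(\theta N/8)/(\theta/4)=N/2$.

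*Unsatisfiable case: the marks.* Let $B_h$ be the set of players whose element of $Y$ is marked in column $h$. Call a set of at most $2\theta r$ players *small*. Suppose that no rival arises from $Y$ by deleting the elements of a small set. Then each small $B$ has a set $L(B)$ of $\theta r$ players that is blocked by no column with $B_h\subseteq B$. In particular, every column $h$ satisfies:
$$B_h\text{ is not small, or }h\text{ does not block }L(B_h).\tag{2}$$

Fix $Y$ and the function $L(\cdot)$, and consider a column $h$ that is not bad. Reveal first the marks of the $r$ pairs $(i,f_h\circ\sigma_i)$, which determine $B_h$. By the Chernoff bound, $B_h$ fails to be small with probability at most $e^{-\theta r/3}$.

If $B_h$ is small, each $z$ leaves at least $\theta r/2$ players of $L(B_h)$ unmatched. The marks of their pairs $(i,z_i)$ have not been revealed, so all of them are absent with probability at most $e^{-\theta^2r/2}$. There are at most $Q^\kappa\leqslant e^{\theta^2r/4}$ choices of $z$. Consequently (2) has probability at most
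$$e^{-\theta r/3}+e^{-\theta^2r/4}\leqslant2e^{-\theta^2r/4}\leqslant e^{-\theta^2r/8}.$$

The marks of different columns are independent. Hence (2) holds in all columns with probability at most
$$e^{-\theta^2rN/16}\leqslant e^{-2r(a\ln|\Sigma|+2^r)}.$$
There are at most $|\Sigma|^{ar}2^{r2^r}$ pairs $(Y,L(\cdot))$, so the union bound gives a failure probability of at most $e^{-r2^r}\leqslant1/6$. Altogether, with probability at least $2/3$, every candidate has a rival within distance $2\theta r$, and we obtain a No instance.

*Running time.* For fixed $b$, we have $(r+1)^{1+r+N}\leqslant C_b|\Sigma|^{O(\log b)}$. Here $C_b$ is independent of $s$, and the constant in the exponent depends only on $\alpha$ and $\beta$. The blocking relation of one column is computed in time independent of $s$. Both lists are then found by enumeration.

By Lemma 4.1, a pseudo-polynomial repair algorithm would decide 3-SAT with bounded error in time $2^{O(s\log b/\sqrt b)}$. Since $b$ can be arbitrarily large, this contradicts the randomized ETH. □

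## 5 A Quasi-polynomial Time Approach

This section shows that the trade-off disappears when quasi-polynomial time is allowed. Algorithm 1 is exact for $k=0$, so let $k\geqslant1$.

### 5.1 Comparing Dynamic Programming Tables

For $A\subseteq U\subseteq J$, let $\delta_U(A)=|A\triangle(x^0\cap U)|$. The *table* of $A$ is
$$g_{U,A}(q)=\max\{c(T)/k-|T\triangle A| : T\subseteq U,\ w(T)\leqslant q\},\qquad q=0,\dots,W.$$
The usual knapsack recursion computes it, and $e_k(A)=k\,g_{J,A}(W)-c(A)$ for $A\in X$. We compare two subsets of $U$ through the pseudometric
$$\rho_U(A,B)=\max_q|g_{U,A}(q)-g_{U,B}(q)|.$$

**Lemma 5.1.** *We have $\rho_U(A,B)\leqslant|A\triangle B|$. If $U_1,\dots,U_m$ partition $U$, then*
$$\rho_U(A,B)\leqslant\sum_i\rho_{U_i}(A\cap U_i,B\cap U_i).$$

*Proof.* The first claim follows from the triangle inequality. The second holds because $g_{U,A}(q)$ is the maximum of $\sum_ig_{U_i,A\cap U_i}(q_i)$ over nonnegative integers $q_i$ with sum $q$. □

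The next lemma bounds the number of essentially different tables, whatever the profits are. Its proof uses the conditioning technique of Montanari (2008), Barak et al. (2011) and Raghavendra and Tan (2012). Entropy is denoted by $H$ and uses natural logarithms.

**Lemma 5.2.** *Let $0<\eta\leqslant1$ and let $r\geqslant1$ be an integer. Let $\mathcal A$ be a nonempty family of subsets of $U$ such that $\delta_U(A)\leqslant r$ for every member and $\rho_U(A,B)>\eta r$ for distinct members. Then*
$$\ln|\mathcal A|=O\big(\eta^{-4}\ln^2(en)\ln(2W+2)\big).$$

*Proof.* Put
$$\theta=\eta/12,\quad\lambda=\ln(2W+2),\quad\mu=\ln(en),\quad L=\lceil\mu/\theta^2\rceil,\quad m=\lfloor\theta^2r/\lambda\rfloor.$$
If $m<L$, then $r<L\lambda/\theta^2$, and the claim follows from $|\mathcal A|\leqslant(n+1)^r$. Assume that $m\geqslant L$.

Draw $A$ uniformly from $\mathcal A$. For $j\in U$, let $\xi_j$ indicate whether $A$ and $x^0$ differ at $j$. A bit with mean $p$ has entropy at most $p\ln(e/p)$, and the means of the $\xi_j$ sum to at most $r$. Concavity therefore gives
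$$\sum_{j\in U}H(\xi_j)\leqslant r\mu.\tag{3}$$

Independently of $A$, place each item of $U$ independently in a uniformly random block among $U_1,\dots,U_m$. Write $P_\ell=U_1\cup\dots\cup U_\ell$. Entropies involving blocks are computed for a fixed partition, and their expectations are taken over the partition.

*Step 1: conditioning makes the blocks nearly product distributions.* Define
$$\Phi(\ell)=\sum_{j\in U}\mathbb E\,H(\xi_j\mid\xi_{P_\ell\setminus\{j\}}).$$
Since $\Phi(0)\leqslant r\mu$ and $\Phi(L)\geqslant0$, some $\ell<L$ satisfies $\Phi(\ell)-\Phi(\ell+1)\leqslant\theta^2r$. Let $P=P_\ell$. For $i>\ell$, the chain rule gives
$$\tau_i:=\sum_{j\in U_i}H(\xi_j\mid\xi_P)-H(\xi_{U_i}\mid\xi_P)\leqslant\sum_{j\in U_i}\Big(H(\xi_j\mid\xi_{P\setminus\{j\}})-H(\xi_j\mid\xi_{(P\cup U_i)\setminus\{j\}})\Big).$$
The event $j\in U_i$ has probability $1/m$ and is independent of the two conditioning sets on the right. The second set is distributed as $P_{\ell+1}\setminus\{j\}$. Hence $\mathbb E\tau_i\leqslant(\Phi(\ell)-\Phi(\ell+1))/m$, and
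$$\sum_{i>\ell}\mathbb E\,\tau_i\leqslant\theta^2r.\tag{4}$$

*Step 2: the tables of the blocks are concentrated.* Fix the partition, a value of $\xi_P$, and $i>\ell$. Let $\nu_i$ be the conditional law of $\xi_{U_i}$, with coordinate means $p_j$. Let $\pi_i$ be the product law with the same means, and put $s_i=\sum_{j\in U_i}p_j$. The relative entropy $\mathrm{KL}(\nu_i\|\pi_i)$, averaged over $\xi_P$, equals $\tau_i$.

Regard $G_q=g_{U_i,A\cap U_i}(q)$ as a function of $\xi_{U_i}$ on the whole cube $\{0,1\}^{U_i}$. By Lemma 5.1, changing one coordinate changes $G_q$ by at most 1. Reveal the coordinates one at a time under $\pi_i$. The martingale increments of $G_q$ have the form $(\xi_j-p_j)\Delta_j$, where $\Delta_j$ depends only on earlier coordinates and $|\Delta_j|\leqslant1$. Since $e^t\leqslant1+t+t^2$ for $|t|\leqslant1$, we obtain
$$\mathbb E_{\pi_i}\exp\big(\pm\theta(G_q-\mathbb E_{\pi_i}G_q)\big)\leqslant e^{\theta^2s_i}.$$

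Let $F_i=\max_q|G_q-\mathbb E_{\pi_i}G_q|$. Summing over $q$ and both signs gives $\mathbb E_{\pi_i}e^{\theta F_i}\leqslant e^{\lambda+\theta^2s_i}$. The standard inequality $\mathbb E_\nu f\leqslant\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^f$ then yields
$$\theta\,\mathbb E_{\nu_i}F_i\leqslant\mathrm{KL}(\nu_i\|\pi_i)+\lambda+\theta^2s_i.$$
Sum over $i>\ell$, and average over $\xi_P$ and the partition. Using (4), $m\lambda\leqslant\theta^2r$ and $\sum_is_i\leqslant r$, we get
$$\mathbb E\sum_{i>\ell}F_i\leqslant3\theta r.\tag{5}$$

*Step 3: the conditioned coordinates nearly identify $A$.* Let $A'$ be a conditionally independent copy of $A$, given the partition and $\xi_P$. The two sets agree on $P$. On a block $U_i$ with $i>\ell$, their $\rho_{U_i}$-distance is at most the sum of their two values of $F_i$. Lemma 5.1 and (5) give
$$\mathbb E\,\rho_U(A,A')\leqslant6\theta r=\eta r/2.$$
Distinct members of $\mathcal A$ are more than $\eta r$ apart, so $\Pr[A\neq A']\leqslant1/2$. By Fano's inequality,
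$$\ln|\mathcal A|-\mathbb E\,H(\xi_P)=\mathbb E\,H(A\mid\xi_P)\leqslant\ln2+\tfrac12\ln|\mathcal A|.$$
Finally, (3) and $m\geqslant\theta^2r/(2\lambda)$ give $\mathbb E\,H(\xi_P)\leqslant Lr\mu/m\leqslant2L\lambda\mu/\theta^2$. Thus $\ln|\mathcal A|\leqslant2\ln2+4L\lambda\mu/\theta^2$, as required. □

### 5.2 The Approximation Scheme

*Sketch of the algorithm.* Partial solutions are merged along a balanced binary tree. The lists are trimmed, as in the scheme of Ibarra and Kim (1975), but similarity is measured between whole tables. The root list contains a solution of small excess, and one more knapsack computation makes it acceptable.

**Algorithm 2** Compute a $(1+\varepsilon,1+\varepsilon)$-repair.

1. Split $J$ recursively into halves, obtaining a tree of height $h=\lceil\log_2n\rceil$. Set $\eta\leftarrow\varepsilon^2/h$.
2. At each leaf $\{j\}$, set $\mathcal L_{\{j\}}\leftarrow\{\emptyset,\{j\}\}$.
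3. At each internal node $U$ with children $U',U''$, working upwards:
   - form all unions $A=A'\cup A''$ with $A'\in\mathcal L_{U'}$, $A''\in\mathcal L_{U''}$ and $w(A)\leqslant W$;
   - scan them in order of nonincreasing profit;
   - add $A$ to $\mathcal L_U$ unless some $B$ already there has $w(B)=w(A)$, $\delta_U(B)=\delta_U(A)$ and $\rho_U(A,B)\leqslant\eta\,\delta_U(A)$.
4. Among the sets $u\in\mathcal L_J$ with $e_k(u)\leqslant\varepsilon^2k|u-x^0|$, choose one nearest to $x^0$.
5. Set $K\leftarrow\lceil(1+\varepsilon)k\rceil$ and return a maximizer of $c^Tz-K|z-u|$ over $X$.

**Lemma 5.3.** *Let $U$ be a node of height $t$, and let $Y\subseteq U$ with $w(Y)\leqslant W$. Some $B\in\mathcal L_U$ satisfies*
$$w(B)=w(Y),\quad\delta_U(B)=\delta_U(Y),\quad c(B)\geqslant c(Y),\quad\rho_U(B,Y)\leqslant t\eta\,\delta_U(Y).$$

*Proof.* At a leaf, take $B=Y$. At an internal node, apply induction to $Y\cap U'$ and $Y\cap U''$, and let $A$ be the union of the two sets obtained. It has the first three properties by additivity, and Lemma 5.1 gives $\rho_U(A,Y)\leqslant(t-1)\eta\,\delta_U(Y)$. If $A$ is kept, take $B=A$. Otherwise, take the set $B$ that caused its rejection. This set was scanned earlier, so $c(B)\geqslant c(A)$, and the triangle inequality gives the last property. □

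**Theorem 5.4.** *For every rational $\varepsilon\in(0,1]$, a $(1+\varepsilon,1+\varepsilon)$-repair can be computed deterministically in time $(W+2)^{O(\varepsilon^{-8}\log^6n)}$ times a polynomial in the input length.*

*Proof.* Use Algorithm 1 if $k=0$ and Algorithm 2 otherwise. Let $Y$ be optimal for RKP, and let $B\in\mathcal L_J$ be given by Lemma 5.3. Then $|B-x^0|=R_k$ and
$$e_k(B)=k\,g_{J,B}(W)-c(B)\leqslant e_k(Y)+k\,\rho_J(B,Y)\leqslant\varepsilon^2kR_k.$$
Step 4 therefore finds a set $u$ with $|u-x^0|\leqslant R_k$ and $e_k(u)\leqslant\varepsilon^2kR_k$. By Lemma 3.2(a) and (c), the output $x$ is $K$-acceptable and
$$|x-x^0|\leqslant R_k+\frac{\varepsilon^2kR_k}{K-k}\leqslant(1+\varepsilon)R_k.$$

For the running time, divide each list into at most $(W+1)(n+1)$ classes according to weight and $\delta_U$. A class with $\delta_U=0$ has at most one member. At an internal node, every other class satisfies the hypothesis of Lemma 5.2. Since $\eta^{-4}=O(\varepsilon^{-8}\log^4n)$, each list has size $(W+2)^{O(\varepsilon^{-8}\log^6n)}$. All steps take time polynomial in this size and the input length. □

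Consequently, for $\alpha,\beta>1$, Theorem 4.5 cannot be strengthened to strong **NP**-hardness unless **NP** has quasi-polynomial time algorithms. Under the same proviso, Theorem 4.2 shows that the scheme must relax the tolerance.

## 6 Conclusion

The profit vector that tests a portfolio in the inverse knapsack problem also repairs it. One knapsack computation reaches the curve $(\alpha-1)(\beta-1)=2$. Polynomial time with a knapsack oracle does no better unless the polynomial hierarchy collapses, and pseudo-polynomial time does no better under the randomized ETH. In time quasi-polynomial in $n$ and $W$, both factors can be brought arbitrarily close to one.

The approximation scheme is of theoretical interest only, and its best possible exponent remains open. It would also be useful to remove the randomness from the reduction in Theorem 4.5, and to determine the corresponding trade-off when profit adjustments are measured in the $L_1$ norm.

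## References

A. Aswani, Z.-J. M. Shen, A. Siddiq, Inverse optimization with noisy data, Operations Research 66 (2018) 870–892.

B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: Proceedings of FOCS, 2011.

K. Bérczi, L. M. Mendoza-Cadena, K. Varga, Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives, arXiv:2302.13411, 2023.

A. Bulut, T. K. Ralphs, On the complexity of inverse mixed integer linear optimization, arXiv:2104.09002, 2021.

I. Ekeland, On the variational principle, Journal of Mathematical Analysis and Applications 47 (1974) 324–353.

C. Grüne, D. Henke, B. Johannes, E. Ley, M. Merkert, J. B. Orlin, L. Wulf, On the complexity of partial inverse problems, arXiv:2612.35701, 2026.

V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu, Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH, arXiv:2404.08870, 2024.

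O. H. Ibarra, C. E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, Journal of the ACM 22 (1975) 463–468.

R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

Karthik C. S., B. Laekhanukit, P. Manurangsi, On the parameterized complexity of approximating dominating set, Journal of the ACM 66 (2019).

A. Kulik, H. Shachnai, G. Tamir, On Lagrangian relaxation and reoptimization problems, arXiv:1512.06736, 2015.

A. Montanari, Estimating random variables from random sparse observations, European Transactions on Telecommunications 19 (2008) 385–403.

P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proceedings of SODA, 2012.

J. Roland, J. R. Figueira, Y. De Smet, The inverse {0,1}-knapsack problem: Theory, algorithms and computational experiments, Technical Report TR/SMG/2011-001, Université Libre de Bruxelles, 2011. Journal version in Discrete Optimization 10 (2013).

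L. J. Stockmeyer, The polynomial-time hierarchy, Theoretical Computer Science 3 (1976) 1–22.

C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: Proceedings of FOCS, 1999.
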